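# Simultaneous diagonalization: sharp noise thresholds in the rank-one setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for low-rank joint diagonalization describe the global minimizer of the off-diagonal objective, whereas algorithms search locally. We determine how much worst-case noise local search tolerates in the orthogonal setting, given $L$ noisy $d\times d$ matrices with a common rank-one factor. The noise level up to which every local minimizer recovers the factor is, within absolute constants, $d^{-1/3}$ for $L=2$, $\sqrt{\log d/d}$ for $L=3$, and $d^{-1/2}$ for $L\ge4$. Above this level, the Jacobi method started at the identity misses the factor on an open set of inputs. For the sorted low-rank Jacobi method and fixed $L$, the threshold is only of order $1/d$. The global minimizer tolerates noise of constant size.

## 1 Introduction

Suppose we observe $L\ge2$ symmetric $d\times d$ matrices

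$$M_l=\lambda_l\,uu^\top+\epsilon R_l,\qquad \sum_{l=1}^LR_l^2\preceq I, \tag{1}$$

where the factor $u\in\mathbb R^d$ and the weights $\lambda\in\mathbb R^L$ are unit vectors and $d\geq 2$. Simultaneous diagonalization looks for $u$ among the columns of an orthogonal matrix $V$ that minimizes

$$F(V)=\sum_{l=1}^L\sum_{i\ne j}(V^\top M_lV)_{ij}^2 .$$

Kuleshov, Chaganty and Liang [7] carried Cardoso's perturbation bound [3] over to low-rank signals. For (1), their bound says that the global minimizer has a column within $\epsilon+o(\epsilon)$ of $u$. They also proposed a sorted Jacobi method that needs only about $kd$ rotations per sweep for rank $k$. They point out that the bound is of limited use unless an algorithm reaches a point where it holds. Their full-rank experiments suggest that Jacobi does so even under substantial noise.

We show how far such a guarantee can go. Noise in the $d-1$ directions that carry no signal can hold a local search in place, and the amount needed tends to zero as $d$ grows. Define

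$$t_L(d)=\begin{cases}d^{-1/3}&L=2,\\ \sqrt{\log d/d}&L=3,\\ d^{-1/2}&L\ge4.\end{cases}$$

With absolute constants $c,C>0$, our results for model (1) are as follows.

| | Always recovers $u$ if | Can miss $u$ if |
|---|---|---|
| Global minimizer of $F$ | $\epsilon\le c$ | |
| Local minimizer of $F$ | $\epsilon\le c\,t_L(d)$ | $\epsilon\ge C\,t_L(d)$ |
| Sorted Jacobi, at most $d/2$ active columns | $\epsilon\le c/(d\sqrt L)$ | $\epsilon>4/d$ |

In the first two rows, recovery means that the bound of [7] holds with a remainder $O(\epsilon^2)$ that is uniform in $d$ and $L$. In the last row, it means that the first column has overlap close to one with $u$. A miss means that every column has overlap $O(d^{-1/2})$, the smallest order possible for an orthonormal basis.

These are limits on local search rather than on estimation, since the top eigenvector of $\sum_lM_l^2$ is always within $O(\epsilon)$ of $\pm u$. Our examples are explicit, and most of the work goes into proving that they cannot be improved.

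## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products, and $[A,B]=AB-BA$. Constants in $O(\cdot)$ are absolute.

Replacing $M_l$ by $\sum_mO_{lm}M_m$, for an orthogonal $L\times L$ matrix $O$, changes neither $F$ nor $\sum_lR_l^2$. In statements about $F$ we may therefore take $\lambda=e_1$. The normalization $\|R_l\|\le1$ of [7] differs from ours by a factor of at most $\sqrt L$ in $\epsilon$.

Let $D_l$ be the diagonal part of $M_l$. The objective equals a constant minus $\sum_l\|\operatorname{diag}(V^\top M_lV)\|_F^2$. Expanding $e^{-t\Omega}M_le^{t\Omega}$ for a skew-symmetric $\Omega$ gives

$$F(e^{t\Omega})=F(I)+2t\sum_l\langle M_l,[D_l,\Omega]\rangle+t^2\mathcal H(\Omega)+o(t^2), \tag{2}$$

$$\mathcal H(\Omega)=\sum_l\Big(\langle[D_l,\Omega],[M_l,\Omega]\rangle-\|\operatorname{diag}[M_l,\Omega]\|_F^2\Big).$$

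A *second-order critical point* has zero gradient and positive semidefinite Hessian. Every local minimizer is such a point.

A *Jacobi step* with pivot $(i,j)$ rotates columns $i$ and $j$ of $V$ by an angle in $[-\pi/4,\pi/4]$ that minimizes $F$. The *sorted Jacobi method with $r$ active columns* sweeps through the pivots $i=1,\dots,r$ and $j=i+1,\dots,d$. After each step, it swaps the two columns if the transformed matrices satisfy
$$\sum_l|(M_l)_{jj}|>\sum_l|(M_l)_{ii}|.$$
When $r$ is the rank, this is Algorithm 3 of [7], with a misprinted index in the swap test corrected.

### 2.2 Previous work

The simultaneous Jacobi method comes from [1,4], and exact stagnation on special inputs is already discussed in [1]. Sorted partial sweeps for one matrix are due to Zha and Zhang [13]. Usevich, Li and Comon [12] prove convergence of Jacobi-type methods to stationary points. R.-C. Li et al. [9] do the same for a method that computes only the dominant columns, and observe that it may end at local optima. These results do not determine whether the point reached contains the signal.

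The perturbation bounds in [3,7] concern the global minimizer, and Cai and Li [2] treat joint block diagonalization. B. Li, Lu and Yu [8] study the local minimizers of a different, single-vector objective. He and Kressner [6] avoid local search by diagonalizing a random combination of the inputs.

The closest result to ours is Lemma 4 of [7]. It concerns Jacobi initialized from the eigenvectors of one matrix, for noise below an unspecified, instance-dependent level. Our examples do not contradict it. We know of no earlier sharp threshold for the recovery of a low-rank factor by local minimizers of $F$ or by the sorted method.

Our proofs use several classical tools. For two matrices, the first-order condition is Gabriel's $\Delta H$ form from the nearest normal matrix problem [5], for which Ruhe [11] also studied second-order conditions. We also use the integral representation behind Löwner's operator monotonicity of the logarithm [10], and a dyadic version of the logarithmic cutoff from planar potential theory.

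## 3 Local minima that hide the factor

### 3.1 Rank-one matrices

We place the signal entirely off the diagonal and let the noise make the coordinate basis rigid. The following lemma says how much rigidity is enough.

**Lemma 1.** *Let $M_1=A$ have zero diagonal, and let $M_2,\dots,M_L$ be diagonal. Suppose that the points $y_j=((M_l)_{jj})_{l\ge2}$ are distinct and that*

$$\max_j\sum_{k\ne j}\frac{A_{jk}^2}{\|y_j-y_k\|^2}<\frac14. \tag{3}$$

*Then $I$ is a local minimizer of $F$ with positive definite Hessian.*

*Proof.* The linear term in (2) vanishes, and
$$\mathcal H(\Omega)=\sum_j\Big[\sum_k\|y_j-y_k\|^2\Omega_{kj}^2-4\Big(\sum_kA_{jk}\Omega_{kj}\Big)^2\Big].$$
By Cauchy–Schwarz and (3), each bracket is positive unless column $j$ of $\Omega$ is zero. ∎

The sum in (3) is an inverse-square energy of points in $\mathbb R^{L-1}$. This is the source of the three regimes.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For $\epsilon\ge Ct_L(d)$ and any unit $\lambda$, there is an instance of (1) with $u=d^{-1/2}(1,\dots,1)^\top$ for which $I$ is a local minimizer with positive definite Hessian.*

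*Moreover, for each $\eta>0$, this instance has a neighborhood of inputs, all of the form (1), on which Jacobi started at $I$ only produces columns $v$ with $|\langle v,u\rangle|\le d^{-1/2}+\eta$. This holds for every pivot order and every rule for swapping columns.*

*Proof.* Take $\lambda=e_1$. For large $C$ we have $1/d\le\epsilon/4$.

For $L=2$, let $y_j=\epsilon j/(2d)$ and $w=\lceil\epsilon d/8\rceil$. Put $A_{jk}=1/d$ if $|j-k|\ge w$, and $A_{jk}=0$ otherwise. Bounding row sums gives $\|A-uu^\top\|\le(2w-1)/d\le\epsilon/2$. The sum in (3) is at most
$$\frac8{\epsilon^2}\sum_{\nu\ge w}\nu^{-2}\le\frac{128}{d\epsilon^3}.$$

For $L\ge3$, let $A=uu^\top-I/d$, $n=\min(L-1,3)$, $m=\lceil d^{1/n}\rceil$ and $h=\epsilon/(2m\sqrt n)$. Choose distinct $y_j$ in the grid $h\{1,\dots,m\}^n$, padded with zero coordinates. The sum in (3) is at most
$$\frac1{(dh)^2}\sum_{\nu\in\mathbb Z^n,\ 0<\|\nu\|_\infty<m}\|\nu\|^{-2}=\begin{cases}O\big(\log d/(d\epsilon^2)\big)&n=2,\\ O\big(1/(d\epsilon^2)\big)&n=3.\end{cases}$$

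In all cases (3) holds for large $C$. Since $\|y_j\|\le\epsilon/2$, we have $\sum_lR_l^2\preceq I/2$, so nearby inputs also satisfy (1).

Now choose a ball around $I$, of radius at most $\eta$, on whose boundary $F>F(I)$. This inequality persists for nearby inputs. Along a Givens rotation the objective has the form $a+b\cos(4\theta-\phi)$, so it is nonincreasing as $\theta$ moves from $0$ to the chosen angle. Up to permutations of columns, the iterates thus lie on a continuous path from $I$ along which $F$ does not increase. Such a path cannot leave the ball. ∎

### 3.2 Higher rank and asymmetric matrices

The construction also hides $k$ factors at once, in dimension $kd$. Take the direct sum of $k$ copies, multiply the copies of $A$ by any weights in $[1/2,1]$, and perturb the $y_j$ slightly to make them distinct. Condition (3) is preserved, because entries between blocks are zero.

The reduction used in [7] for asymmetric inputs does not remove these minima. In the basis $(e_j,\pm e_j)/\sqrt2$, the matrix $\left(\begin{smallmatrix}0&M_l\\M_l&0\end{smallmatrix}\right)$ becomes $M_l\oplus(-M_l)$. The points $\pm y_j$ are distinct, so Lemma 1 applies again.

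## 4 The sorted low-rank method

The sorted method omits all rotations between inactive columns. This lowers the threshold to order $1/d$, even if half of the columns are active.

**Theorem 2.** *Consider the sorted Jacobi method with $r$ active columns, where $1\le r<d$.*

*(a) For every instance of (1) and every starting point, the first column satisfies $\langle v_1,u\rangle^2\ge1-4\sqrt L\,d\epsilon$ after each sweep.*

*(b) Let $\epsilon>2/(d-r)$ and $\eta>0$, and let $\lambda$ be any unit vector. There are a factor $u$ and a nonempty open set of inputs of the form (1) on which all iterates started from $I$ satisfy*
$$|\langle v_i,u\rangle|\le\eta\quad(i\le r),\qquad|\langle v_i,u\rangle|\le(d-r)^{-1/2}+\eta\quad(i>r).$$

*Proof.* (a) Write $u_j=\langle v_j,u\rangle$. The step $(1,j)$ minimizes the norm of the vector $(v_1^\top M_lv_j)_l$. Some angle gives $u_1u_j=0$, and at that angle the norm is at most $\epsilon$. After the step we therefore have $|u_1u_j|\le2\epsilon$, and so $\min(u_1^2,u_j^2)\le2\epsilon$.

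The sorting score of column $j$ is within $\sqrt L\epsilon$ of $\|\lambda\|_1u_j^2$, and $\|\lambda\|_1\ge1$. After sorting, $u_j^2\le u_1^2+2\sqrt L\epsilon$, and hence $u_j^2\le4\sqrt L\epsilon$. Later steps with $i=1$ do not touch column $j$, and steps with $i>1$ do not touch column $1$. Summing over $j>1$ proves the claim.

(b) Let $n=d-r$, let $w=n^{-1/2}(1,\dots,1)^\top\in\mathbb R^n$, and choose $\epsilon/2\ge c_1>\dots>c_r>1/n$. Take $u=(0,w)$ and
$$M_l=\lambda_l\big(\operatorname{diag}(-c_1,\dots,-c_r)\oplus ww^\top\big).$$
Then $\sum_lR_l^2\preceq I/4$, and every swap test fails strictly. Since $D_l$ commutes with $M_l$, the gradient vanishes at $I$.

Let $\Omega\neq 0$ be skew-symmetric with zero inactive block, and let $\theta_1,\dots,\theta_r$ be the rows of its upper right block. Then
$$\mathcal H(\Omega)=\sum_{i,k\le r}(c_i-c_k)^2\Omega_{ik}^2+2\sum_{i\le r}\Big(c_i+\frac1n\Big)\big(c_i\|\theta_i\|^2+\langle\theta_i,w\rangle^2\big)>0.$$
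So the Hessian $H$, restricted to the pivots in use, is positive definite.

For any current tuple of transformed matrices, let $g$ be the vector of derivatives of the objective along these pivots. In a neighborhood of our example, the step with pivot $p$ has angle $-(1+o(1))g_p/H_{pp}$. It replaces $g$ by
$$\Pi_pg+o(\|g\|),\qquad\Pi_pg=g-He_p\,g_p/H_{pp}.$$
The error terms are uniform as the neighborhood shrinks.

In the inner product defined by $H^{-1}$, the map $\Pi_p$ is the orthogonal projection onto $\{g_p=0\}$. These hyperplanes meet only at $0$, so the product of the $\Pi_p$ over a sweep has norm less than one.

Hence, in a small neighborhood, each sweep makes no swaps, contracts $g$ by a fixed factor, and rotates by a total angle at most proportional to $\|g\|$. By induction, an input close enough to the example never leaves this neighborhood. Its total rotation is bounded by a geometric series whose sum tends to zero as the input approaches the example. ∎

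## 5 Perturbation analysis of local minimizers

We finish by showing that Theorem 1 is optimal. Below its threshold, the perturbation bound holds at every local minimizer, whether or not the noise matrices commute.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every instance of (1). Suppose that either*

- *$V$ is a second-order critical point of $F$ and $\epsilon\le c\,t_L(d)$, or*
- *$V$ is a global minimizer of $F$ and $\epsilon\le c$.*

*Then some column $v$ of $V$ satisfies, up to sign,*
$$\Big\|v-u-\epsilon(I-uu^\top)\sum_l\lambda_lR_lu\Big\|\le C\epsilon^2 .$$

The proof occupies Appendix A.

The norm of the first-order term is exactly the leading term of Lemma 1 of [7] for rank one. The theorem does not assert that Jacobi avoids saddle points, and we do not determine the thresholds for higher rank or for random noise. It does show that, in the range $4/d<\epsilon\le c\,t_L(d)$, the failure in Theorem 2 occurs on inputs for which every local minimizer of $F$ recovers $u$.

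## A Proof of Theorem 3

### A.1 Notation

Throughout, $\epsilon>0$ is below a small absolute constant. (A noiseless instance satisfies (1) for every $\epsilon>0$, so it is covered by taking a limit.) We take $\lambda=e_1$ and change basis so that $V=I$.

Let $(\alpha,w)$ be the top eigenpair of $M_1$, with $\langle w,u\rangle\ge0$. By Weyl's inequality, $|\alpha-1|\le\epsilon$ and the other eigenvalues lie in $[-\epsilon,\epsilon]$. The identity $\alpha(I-uu^\top)w=\epsilon(I-uu^\top)R_1w$ gives
$$w=u+\epsilon(I-uu^\top)R_1u+O(\epsilon^2).$$

Divide all the matrices by $\alpha$, and rename $w$ as $u$ and $\epsilon/\alpha$ as $\epsilon$. The inputs become $A,B_2,\dots,B_L$, with
$$A=uu^\top+E,\qquad Eu=0,\qquad\|E\|\le\epsilon,\qquad\sum_{l\geq 2}B_l^2\preceq\epsilon^2I.$$
It suffices to show that some $\pm e_i$ is within $O(\epsilon^2)$ of $u$.

Let $X$ and $Y_l$ be the diagonal parts of $A$ and $B_l$, and let $\bar A=A-X$. Put
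$$x_j=A_{jj},\qquad y_j=((B_l)_{jj})_{l\geq2},\qquad z_j=(x_j,y_j),\qquad m_{jk}=((M_l)_{jk})_l.$$
Note that $\|y_j\|\le\epsilon$. The *mass* of an index set $J$ is $\mu(J)=\sum_{j\in J}u_j^2$. A subscript $J$ denotes restriction to $J$, and restricted vectors are extended by zero. Scalars subtracted from matrices stand for multiples of $I$.

### A.2 Outline

The proof has three steps.

1. We show that a second-order critical point either recovers $u$ or is *diffuse*, meaning that it spreads $u$ over many columns. This settles global minimizers and $L\ge4$.
2. For $L=2$, we test the Hessian on groups of columns with mass of order $\epsilon$. A diffuse point must have $d\epsilon^3\ge c$.
3. For $L=3$, we combine test directions from about $\log(1/\epsilon)$ scales. A diffuse point must have $d\epsilon^2\ge c\log(1/\epsilon)$.

In the last two steps, the difficulty is that off-diagonal noise might add rigidity. We bound this effect using the second-order conditions at neighboring columns.

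### A.3 Recovery or diffusion

**Lemma 2 (Optimality conditions).** *We have $\langle z_j-z_k,m_{jk}\rangle=0$ for all $j,k$. The matrices*
$$G_i=\sum_{l=1}^L(D_l-z_{il})(M_l-z_{il})$$
*are symmetric, and every $a\in\mathbb R^d$ satisfies*
$$a^\top G_ia\ \ge\ 2\sum_l\big((M_l-D_l)a\big)_i^2\ \ge\ 2(\bar Aa)_i^2. \tag{4}$$
*If $j\ne k$ and $z_j=z_k$, then $m_{jk}=0$.*

*Proof.* The first claim is the vanishing of the linear term in (2). It implies symmetry, because $(G_i)_{jk}=\langle z_j-z_i,m_{jk}\rangle$ for $j\ne k$.

Row $i$ of $G_i$ is zero, so no term of (4) depends on $a_i$. Take $a_i=0$ and $\Omega=ae_i^\top-e_ia^\top$. Then
$$\sum_l\langle[D_l,\Omega],[M_l,\Omega]\rangle=2a^\top G_ia,\qquad[M_l,\Omega]_{ii}=2(M_la)_i.$$
Thus $\mathcal H(\Omega)\ge0$ gives (4). For the last claim, take $i=k$ and $a=e_j$. ∎

**Lemma 3 (Dichotomy).** *Either some $\pm e_i$ is within $O(\epsilon^2)$ of $u$, or the point is diffuse in the following sense: $|x_j|\le2\epsilon$ for all $j$, and there is a set $S$ with*
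$$\mu(S)\ge\tfrac12,\qquad|x_j-x_k|\le16\epsilon^2,\qquad u_j^2\le11\epsilon^2\qquad(j,k\in S). \tag{5}$$

*Proof.* Take $a=u$ in (4) and let $\bar x=\sum_ju_j^2x_j$. By Cauchy–Schwarz, the terms with $l\ge2$ contribute at most $4\epsilon^2$ to $u^\top G_iu$. Hence
$$2(1-x_i)^2u_i^2+(x_i-\bar x)(1-x_i)\le4\epsilon^2. \tag{6}$$
Let $i$ maximize $x_i$, so that both terms on the left are nonnegative. Recall that $|x_j-u_j^2|\le\epsilon$ for all $j$.

Suppose $x_i\ge1/2$. Then (6) gives $1-x_i=O(\epsilon)$, and so $x_j=O(\epsilon)$ for $j\ne i$. The first-order condition gives
$$(x_i-x_j)^2A_{ji}^2\le4\epsilon^2\sum_{l\geq2}(B_l)_{ji}^2.$$
Summing over $j\ne i$ yields $\|(A-x_i)e_i\|=O(\epsilon^2)$. On $u^\perp$, the eigenvalues of $A-x_i$ have modulus at least $1/2-\epsilon$. So $e_i$ is within $O(\epsilon^2)$ of $\pm u$.

Suppose instead that $x_i<1/2$. Then (6) gives $u_i^2\le8\epsilon^2$ and $x_i-\bar x\le8\epsilon^2$. In particular, $-\epsilon\le x_j\le x_i\le2\epsilon$ for all $j$. By Markov's inequality, $S=\{j:x_i-x_j\le16\epsilon^2\}$ has mass at least $1/2$. Applying (6) at $j\in S$ gives $u_j^2\le11\epsilon^2$. ∎

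From now on, assume that the point is diffuse. Then $\|\bar A-uu^\top\|\le3\epsilon$. Also, (5) forces $d\epsilon^2\ge1/22$, which proves the first case of Theorem 3 for $L\ge4$.

**Lemma 4 (Global minimizers).** *A diffuse point is not a global minimizer.*

*Proof.* Put $E_1=E$, $E_l=B_l$ for $l\ge2$, and $N_l=\operatorname{diag}E_l$. Both $\sum E_l^2$ and $\sum N_l^2$ have norm at most $2\epsilon^2$. Let $\Phi(V)=\sum_l\|\operatorname{diag}(V^\top E_lV)\|_F^2$, and let $W$ be the reflection that exchanges $e_1$ and $u$.

Since $u_j^2\le3\epsilon$, the squared diagonal entries of the inputs sum to at most $\Phi(I)+5\epsilon$ at $I$. At $W$ they sum to $1+\Phi(W)$. By convexity of the square,
$$\Phi(W)-\Phi(I)\ge2\sum_l\langle N_l,WE_lW-E_l\rangle=2\operatorname{tr}\Big((W-I)\sum_l(E_lWN_l+N_lE_l)\Big).$$
Here $W-I$ has trace norm $2$, and the last sum has spectral norm at most $4\epsilon^2$. Thus $F(I)-F(W)\ge1-5\epsilon-16\epsilon^2>0$. ∎

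### A.4 Two matrices

Let $L=2$, $B=B_2$, $Y=Y_2$ and $\bar B=B-Y$. We picture $z_j$ as a point with horizontal position $y_j$ and height $x_j$. The next lemma says that little mass lies far below a chord. It also says that, near a chord, $\bar B$ is almost a multiple of $\bar A$.

**Lemma 5 (Points near a chord).** *Let $i_-,i_+\in S$, $J\subseteq S$ and $p,q\ge16\epsilon^2$. Suppose that*
$$p_j:=y_j-y_{i_-}\in[p,2p],\qquad q_j:=y_{i_+}-y_j\in[q,2q]\qquad(j\in J).$$
*Let $\sigma$ be the slope of the chord from $z_{i_-}$ to $z_{i_+}$. Let $\tau_j=x_{i_-}+\sigma p_j-x_j$ be the depth of $z_j$ below it, and put $\kappa=1/p+1/q$. Then:*

*(a) $\mu\{j\in J:\tau_j\ge pq/\epsilon\}\le14\epsilon$.*

*(b) Every nonempty $J'\subseteq J$ satisfies*
$$\|(\bar B+\sigma\bar A)_{J'}\|\le4(p+q)+\kappa\,(\mu(J')+3\epsilon)\max_{j\in J'}|\tau_j|.$$

*Proof.* Put $B'=\bar B+\sigma\bar A$, $T=\operatorname{diag}(\tau_j)$, $P_-=\operatorname{diag}(p_j)$ and $P_+=\operatorname{diag}(q_j)$. Restricted to $J$,
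$$G_{i_-}=P_-B'-T\bar A+Z_-,\qquad G_{i_+}=-P_+B'-T\bar A+Z_+, \tag{7}$$
where $Z_\pm=\operatorname{diag}(\|z_j-z_{i_\pm}\|^2)\preceq2P_\pm^2$ by (5). Both matrices in (7) are positive semidefinite.

For (b), test them on a unit eigenvector of $B'_{J'}$ with eigenvalue $b$. With $\gamma=\|T_{J'}\|\,\|\bar A_{J'}\|$, this gives
$$-4p-\gamma/p\le b\le4q+\gamma/q.$$
The claim follows from $\|\bar A_{J'}\|\le\mu(J')+3\epsilon$.

For (a), restrict all indices to the set in question, and call its mass $m$. By Lemma 2, for $j\ne k$ there are scalars $h_{jk}$ with
$$A_{jk}=h_{jk}(y_j-y_k),\qquad B_{jk}=-h_{jk}(x_j-x_k).$$
Thus $B'_{jk}=h_{jk}(\tau_j-\tau_k)$, and the off-diagonal entries in (7) are
$$(G_{i_-})_{jk}=h_{jk}(\tau_jp_k-\tau_kp_j),\qquad(G_{i_+})_{jk}=-h_{jk}(\tau_jq_k-\tau_kq_j).$$

Test $G_{i_-}$ on the vector $(u_j/(\tau_j+tp_j))_j$ and $G_{i_+}$ on $(u_j/(\tau_j+tq_j))_j$. Add the two inequalities and integrate over $t>0$, using
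$$\int_0^\infty\frac{(\tau_jp_k-\tau_kp_j)\,dt}{(\tau_j+tp_j)(\tau_k+tp_k)}=\log\frac{\tau_j}{p_j}-\log\frac{\tau_k}{p_k},\qquad\int_0^\infty\frac{dt}{(\tau_j+tp_j)^2}=\frac1{\tau_jp_j}.$$
The logarithms of the depths cancel, leaving
$$\sum_{j,k}u_ju_k\bar A_{jk}K_{jk}\le\sum_ju_j^2\,\frac{2(p_j+q_j)}{\tau_j}\le4\epsilon\kappa m, \tag{8}$$
where
$$K_{jk}=\int_0^\infty\Big(\frac1{(p_j+t)(p_k+t)}+\frac1{(q_j+t)(q_k+t)}\Big)dt.$$
Here we used $(y_j-y_k)K_{jk}=\log(p_j/p_k)-\log(q_j/q_k)$.

The matrix $K$ is positive semidefinite, with entries in $[\kappa/2,\kappa]$. Since $\|\bar A-uu^\top\|\le3\epsilon$, the left side of (8) is at least $\kappa m^2/2-3\epsilon\kappa m$. Hence $m\le14\epsilon$. ∎

**Lemma 6 (Threshold for two matrices).** *If $L=2$ and the point is diffuse, then $d\epsilon^3\ge c$ for an absolute $c>0$.*

*Proof.* **Choosing groups.** Partition the $y$-axis into cells of length $\delta=1000\epsilon^2$. Suppose cell $b$ contains $n_b$ indices of $S$, with total mass $\mu_b$, and let $r_b=\lfloor\mu_b/(21\epsilon)\rfloor$. At most $1/(500\epsilon)+2$ cells are occupied, so $\sum r_b\ge1/(50\epsilon)$.

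Keep either the even or the odd cells, whichever have the larger sum, and discard those with $r_b=0$. Number the rest from left to right. They are at least $\delta$ apart, and
$$\frac1{100\epsilon}\le\sum_br_b\le\frac1\epsilon. \tag{9}$$

Order the indices of cell $b$ by $y_j$. By (5), we can cut out $r_b$ consecutive groups, each with mass in $[20\epsilon,21\epsilon]$. By averaging, one of them, $J_b$, satisfies $|J_b|/n_b+w_b/\delta\le2/r_b$, where $w_b\le\delta$ is its width in $y$.

**Bounding the noise on the groups.** We claim that there are sets $J'_b\subseteq J_b$ of mass at least $6\epsilon$, and numbers $\sigma_b$, such that
$$\sum_b\beta_b=O(\epsilon),\qquad\text{where }\beta_b=\|(\bar B+\sigma_b\bar A)_{J'_b}\|. \tag{10}$$
For the first and last groups, take $J'_b=J_b$ and $\sigma_b=0$. Then $\beta_b\le2\epsilon$.

To treat the others, choose one index $i_b\in J_b$ from every group so as to maximize the signed area $\int x\,dy$ under the polygonal path through the $z_{i_b}$. For an interior $b$, apply Lemma 5 to $J_b$ with $i_\pm=i_{b\pm1}$, $p=\min p_j$ and $q=\min q_j$. Its hypotheses hold because $p,q\ge\delta\ge w_b$. Let $\sigma_b$ be the slope of the chord, and put $s_b=p+q$. Since all $y_j$ lie in $[-\epsilon,\epsilon]$, we have $\sum s_b\le4\epsilon$.

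By part (a), $J'_b=\{j\in J_b:\tau_j<pq/\epsilon\}$ has mass at least $6\epsilon$. Maximality of the area means that $i_b$ minimizes $\tau_j$ over $J_b$. In particular, $i_b\in J'_b$.

At $z_{i_b}$, the slope of the path decreases by
$$k_b=-\tau_{i_b}\big(1/p_{i_b}+1/q_{i_b}\big)\ge-s_b/\epsilon.$$
All slopes lie in $[-1,1]$ by (5), so telescoping gives $\sum k_b\le2$. Therefore
$$\sum|k_b|\le2+2\sum s_b/\epsilon\le10.$$
On $J'_b$ we have $-2|k_b|\le\kappa\tau_j\le s_b/\epsilon$. Part (b) now gives $\beta_b\le28s_b+48\epsilon|k_b|$, which proves (10).

**Testing the Hessian.** Let $a$ be a top unit eigenvector of $\bar A_{J'_b}$. Its eigenvalue $\alpha$ is at least $\mu(J'_b)-3\epsilon\ge3\epsilon$. Average (4) over $i$ with weights $a_i^2$, and let $\bar x,\bar y$ be the means under these weights. We obtain
$$2\alpha^2\sum_ia_i^4\le a^\top(X-\bar x)\bar Aa+a^\top(Y-\bar y)\bar Ba+\sum_{i,j}a_i^2a_j^2\|z_i-z_j\|^2.$$
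Because $a$ is an eigenvector, $a^\top(X-\bar x)\bar Aa=a^\top(Y-\bar y)\bar Aa=0$. The right side is thus at most $w_b\beta_b+O(\epsilon^4)$. The left side is at least $18\epsilon^2/|J_b|\ge9\epsilon^2r_b/n_b$.

Using $w_b\le2\delta/r_b$, we get $r_b^2/n_b=O(\beta_b+\epsilon^2r_b)$. By Cauchy–Schwarz, (9) and (10),
$$\frac1{(100\epsilon)^2}\le\Big(\sum_br_b\Big)^2\le d\sum_b\frac{r_b^2}{n_b}=O(d\epsilon).\qquad∎$$

### A.5 Three matrices

Let $L=3$, so that $y_j\in[-\epsilon,\epsilon]^2$. Put $N=\lfloor\log_{16}(1/\epsilon)\rfloor$, which gives $4^N\le\epsilon^{-1/2}$. For each level $s=1,\dots,N$, take the dyadic partition of $[-\epsilon,\epsilon]^2$ into $4^s$ squares of side $\delta_s=2^{1-s}\epsilon$.

Identify each square with the indices of $S$ that it contains. Delete from $S$ all level-$N$ squares of mass less than $4^{-N-1}$. Afterwards $\mu(S)\ge1/4$, and every nonempty square has mass at least $\sqrt\epsilon/4$. Sums over $Q$ below run over nonempty squares.

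**Lemma 7 (The noise is nearly scalar on squares).** *There are $\zeta_Q\in\mathbb R^2$ and $\beta_Q\ge0$ such that $\|(B_l-\zeta_{Ql})_Q\|\le\beta_Q$ for $l=2,3$, and*
$$\delta_s\sum_{Q\text{ of level }s}\beta_Q=O(\epsilon^2)\qquad(1\le s\le N).$$

*Proof.* Let $\varphi$ be the supremum of all affine functions $\psi$ on $\mathbb R^2$ with $\|\nabla\psi\|\le2\epsilon$ and $\psi(y_i)\le\|y_i\|^2$ for all $i\in S$. This function is convex and $2\epsilon$-Lipschitz.

Fix a square $Q$ with center $o$ and side $\delta=\delta_s$. Let $\ell$ be an affine function supporting $\varphi$ at $o$, and set
$$\zeta_Q=\nabla\ell-o,\qquad\Delta_Q=\sum_{e\in\{e_1,e_2\}}\big(\varphi(o+4\delta e)+\varphi(o-4\delta e)-2\varphi(o)\big).$$
We have $0\le\varphi-\ell\le\Delta_Q$ at the four points $o\pm4\delta e$, and hence on their convex hull. This hull contains the disc of radius $2\delta$ about any point of the square.

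For a unit vector $a$ supported on $Q$, let $b=(a^\top B_la)_l$ and $\bar y=\sum_ja_j^2y_j$. Define $\beta_Q$ as the maximum of $\|b-\zeta_Q\|$ over all such $a$. This gives the required bound on $(B_l-\zeta_{Ql})_Q$. Fix a maximizing $a$.

For $i\in S$,
$$a^\top G_ia=a^\top(X-x_i)(A-x_i)a+\sum_{l\geq2}a^\top(Y_l-\bar y_l)(B_l-\zeta_{Ql})a+\langle\bar y-y_i,\,b-y_i\rangle.$$
By (5) and $\|(Y_l-\bar y_l)a\|\le\delta/2$, the first two terms add up to at most
$$\eta=16\epsilon^2(\mu(Q)+3\epsilon)+\delta\beta_Q.$$
Since $a^\top G_ia\ge0$, the function
$$\psi(y)=\|\bar y\|^2+\langle\bar y+b,\,y-\bar y\rangle-\eta$$
is among those defining $\varphi$.

By convexity, $\ell(\bar y)\le\varphi(\bar y)\le\sum_ja_j^2\|y_j\|^2\le\|\bar y\|^2+\delta^2$. So the affine function $\psi-\ell$ is at least $-\eta-\delta^2$ at $\bar y$, and at most $\Delta_Q$ within distance $2\delta$ of $\bar y$. It follows that
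$$2\delta\,\|\bar y+b-\nabla\ell\|\le\Delta_Q+\eta+\delta^2.$$
The left side is at least $2\delta(\beta_Q-\delta)$. Rearranging,
$$\delta\beta_Q\le\Delta_Q+3\delta^2+16\epsilon^2(\mu(Q)+3\epsilon).$$

Summed over the level, the last two terms contribute $O(\epsilon^2)$. The second differences in $\Delta_Q$ are nonnegative, so we may include the empty squares in their sum. Along a row or column of squares, they telescope to at most eight increments of $\varphi$, each of size at most $8\delta\epsilon$. There are $2\epsilon/\delta$ rows and as many columns, so $\sum\Delta_Q=O(\epsilon^2)$. ∎

**Lemma 8 (Threshold for three matrices).** *If $L=3$ and the point is diffuse, then $d\epsilon^2\ge c\log(1/\epsilon)$ for an absolute $c>0$.*

*Proof.* Put $a_Q=u_Q/\mu(Q)$, so that $\langle a_Q,u\rangle=1$ and $\|a_Q\|^2=1/\mu(Q)\le4\epsilon^{-1/2}$. For $i\in S$, let $Q_s(i)$ be its square of level $s$. We will apply (4) to
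$$a^{(i)}=\sum_{s=1}^Na_{Q_s(i)}.$$
The main point is that different levels are nearly orthogonal on average:
$$\Gamma_{st}:=\sum_{i\in S}u_i^2\,a_{Q_t(i)}^\top G_i\,a_{Q_s(i)}=O(2^{-|s-t|}\epsilon^2). \tag{11}$$

Since $G_i$ is symmetric, we may assume $s\le t$. Let $Q'\subseteq Q$ have levels $t$ and $s$, and let $\bar x_{Q'},\bar y_{Q'}$ be the mass-weighted means over $Q'$. For $i\in Q'$, split $G_i$ into three parts:
$$G_i=(X-x_i)(A-x_i)+\sum_{l\geq2}(Y_l-y_{il})(B_l-\zeta_{Ql})+\sum_{l\geq2}(Y_l-y_{il})(\zeta_{Ql}-y_{il}).$$

For the first part, (5) and $\|A-x_i-uu^\top\|\le3\epsilon$ give
$$a_{Q'}^\top(X-x_i)(A-x_i)a_Q=\bar x_{Q'}-x_i+O(\epsilon^{5/2}).$$
The leading term averages to zero over $Q'$. This part therefore contributes $O(\epsilon^{5/2})$ to $\Gamma_{st}$.

For the second part, consider the vector
$$\sum_{Q'\subseteq Q}\sum_{i\in Q'}u_i^2(Y_l-y_{il})a_{Q'}=\sum_{Q'\subseteq Q}(Y_l-\bar y_{Q'l})u_{Q'}.$$
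It is supported on $Q$ and has norm at most $\delta_t\sqrt{\mu(Q)}$. Pairing it with $(B_l-\zeta_{Ql})a_Q$ and summing over $l$, we see that $Q$ contributes at most $2\delta_t\beta_Q$ in absolute value.

For the third part, the contribution of $Q$ is
$$\frac1{\mu(Q)}\sum_{Q'\subseteq Q}\sum_{i\in Q'}u_i^2\langle\bar y_{Q'}-y_i,\zeta_Q-y_i\rangle=\frac1{\mu(Q)}\sum_{Q'\subseteq Q}\sum_{i\in Q'}u_i^2\|\bar y_{Q'}-y_i\|^2\le\delta_t^2.$$

Summing over $Q$ and using Lemma 7 gives $\Gamma_{st}=O(2^{s-t}\epsilon^2+\epsilon^{5/2})$. Since $2^{s-t}\ge2^{-N}\ge\epsilon^{1/4}$, this proves (11).

By (4) and (11),
$$2\sum_{i\in S}u_i^2(\bar Aa^{(i)})_i^2\le\sum_{s,t}\Gamma_{st}=O(N\epsilon^2).$$
On the other hand,
$$\sum_{i\in S}u_i(\bar Aa^{(i)})_i=\sum_s\sum_{Q\text{ of level }s}u_Q^\top\bar Aa_Q\ge\sum_s\big(\mu(S)-3\epsilon\,4^s\big)\ge\frac N8.$$
Cauchy–Schwarz gives $N^2=O(dN\epsilon^2)$, as claimed. ∎

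If $\epsilon\le\sqrt{\log d/d}$, then $\epsilon\le d^{-1/4}$ and $\log(1/\epsilon)\ge\frac14\log d$. Lemma 8 therefore excludes diffuse points when $\epsilon$ is at most a small absolute multiple of $t_3(d)$. Together with Lemmas 3, 4 and 6, this proves Theorem 3. ∎
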